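# One Auxiliary Head Can Break Emphatic TD in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic weighting makes off-policy temporal difference (TD) learning converge with fixed linear features, and deep agents apply it to auxiliary value heads that share a trained torso. We determine whether the guarantee survives when the torso is a deep linear network. We study the sampled $n$-step emphatic algorithm for fixed policies on finite problems, with small decreasing step sizes, hidden layers at least as wide as the input, and initialization near an orthogonal torso with zero heads.

With one head, the algorithm converges on every problem, at every depth. With at least two heads and two inputs, it need not. For every depth and every $B$, there is a problem with exactly representable values of size at most $1/B$ on which each head converges alone, yet the error of the on-policy main head eventually stays above $B$. Such problems exist whenever the $n$-step discount $\gamma^n$ is close enough to one. Conversely, any number of heads converge once $\gamma^n$ is below an explicit threshold that depends on the depth, the size of the solution and the conditioning.

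---

Off-policy learning lets an agent predict the consequences of many policies from one stream of experience. Emphatic TD makes such predictions stable under linear function approximation (Sutton et al., 2016; Yu, 2015). Jiang et al. (2021) derived an $n$-step version, NETD, and improved an Atari agent by applying it to auxiliary heads that share a torso with the main head.

Their stability analysis treats one head with fixed features. The purpose of an auxiliary head, however, is to change the features that the other heads use. Does emphatic TD still converge when those features are trained and shared?

We answer this question for deep linear torsos, trained with small steps from near an orthogonal initialization. This model isolates the effect of sharing. Its function class is linear, the TD solution is unique, and the tangent kernel stays positive definite. The features can nevertheless move arbitrarily far from their initial values.

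In this setting, training the features for one head preserves convergence, but sharing them with a second head can destroy it. The auxiliary head in our counterexample learns quickly and accurately. By holding its own prediction fixed, it alters how the main prediction responds to updates, and the main error then spirals outward. All policies in the example have the same stationary distribution, so there is no mismatch for emphasis to correct.

Sec. 1 gives the setting and earlier work. Sec. 2 proves convergence for one head, and for many heads with sufficiently long returns. Sec. 3 constructs the counterexample from an exact formula for the energy that the main head gains per revolution. Three supporting proofs are in the supplementary material.

## 1. Background

### 1.1 Emphatic TD($n$)

Consider a finite Markov decision process (MDP) with reward $r(s,a)$ and discount $\gamma\in(0,1)$. The behavior policy $\mu$ induces an irreducible chain with stationary distribution $d_\mu$. The inputs $\phi(s)\in\mathbb R^d$ form the rows of a matrix $\Phi$ of full column rank.

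Head $h\in\{1,\dots,H\}$ evaluates a fixed policy $\pi_h$ whose actions are supported by $\mu$. Write $P_h$ for its transition matrix, $v_{\pi_h}$ for its value function, and $\rho_{h,t}\doteq\pi_h(A_t|S_t)/\mu(A_t|S_t)$. The head predicts $\phi(s)^\top V_h$, where $V_h$ is column $h$ of a matrix $V\in\mathbb R^{d\times H}$.

The NETD trace is $F_{h,t}=1$ for $t<n$, and $F_{h,t}=1+\gamma^n\rho_{h,t-1}\cdots\rho_{h,t-n}F_{h,t-n}$ afterwards. The update direction is

$$
\hat G_{h,t}\doteq F_{h,t}\,\phi(S_t)\sum_{i=t}^{t+n-1}\gamma^{i-t}\rho_{h,t}\cdots\rho_{h,i}\Big(r(S_i,A_i)+\gamma\phi(S_{i+1})^\top V_h-\phi(S_i)^\top V_h\Big).
$$

Clip-NETD clips the ratios inside the trace. Unless stated otherwise, every head uses NETD. Jiang et al. (2021) show that the steady-state mean of $\hat G_{h,t}$ is

$$
G_h=\Phi^\top\mathrm{diag}(f_h)(I-\gamma^nP_h^n)(v_{\pi_h}-\Phi V_h)=-\mathbf A_h(V_h-V_h^\star),\tag{1}
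$$

where $f_h^\top=d_\mu^\top(I-\gamma^nP_h^n)^{-1}$, the matrix $\mathbf A_h\doteq\Phi^\top\mathrm{diag}(f_h)(I-\gamma^nP_h^n)\Phi$ has positive definite symmetric part, and $V_h^\star$ is the TD solution.

We need a quantitative version, which follows the contraction argument of Hallak et al. (2016). Since $\gamma^nf_h^\top P_h^n\le f_h^\top$, Jensen's inequality gives $\|\gamma^nP_h^nv\|_{f_h}\le\gamma^{n/2}\|v\|_{f_h}$ for every complex vector $v$. Thus, for nonzero $\xi\in\mathbb C^d$, the number $\xi^*\mathbf A_h\xi/\|\Phi\xi\|_{f_h}^2$ lies within $\gamma^{n/2}$ of $1$, and

$$
\cos\arg(\xi^*\mathbf A_h\xi)\ge\sqrt{1-\gamma^n}.\tag{2}
$$

### 1.2 Shared torsos

A linear torso with $\ell\ge1$ layers of width $m\ge d$ parametrizes $V$ as

$$
V(\theta)=W_1\cdots W_\ell W_{\ell+1},\qquad\theta=(W_1,\dots,W_{\ell+1}).
$$

Here $W_1$ is $d\times m$, the intermediate layers are $m\times m$, and the $H$ columns of $W_{\ell+1}$ are the heads. Write $W_{i:j}=W_i\cdots W_j$, with empty products equal to $I$. All layers take the semi-gradient step

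$$
W_i\leftarrow W_i+\alpha_t\,W_{1:i-1}^\top\,\hat G_t\,W_{i+1:\ell+1}^\top,\qquad\alpha_t=\frac1{t+t_0},\tag{3}
$$

where $\hat G_t$ has columns $\hat G_{h,t}$. The *mean flow* is the corresponding differential equation in time $\tau$, with $G$ in place of $\hat G_t$.

An *orthogonal initialization* has $W_1W_1^\top=I$, orthogonal intermediate layers and zero heads.

We say that a property holds **for small steps** if the orthogonal initializations have a neighborhood $\mathcal U$ such that, almost surely, the property holds for all sufficiently large $t_0$ and all $\theta_0\in\mathcal U$. In particular, its probability tends to one as $t_0\to\infty$. The neighborhood may depend on the problem and the architecture.

For $\ell=1$ this also covers wide Gaussian torsos. With zero heads, $V(\theta_t)$ evolves exactly as in the width-$d$ network started from $(W_1W_1^\top)^{1/2}$. For independent $\mathcal N(0,1/m)$ entries, that matrix tends to $I$ in probability as $m\to\infty$.

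### 1.3 TD with trained features

Tsitsiklis and Van Roy (1997) made on-policy TD diverge with a specially designed spiral approximator. Brandfonbrener and Bruna (2020) generalized that example, still using a rank-deficient tangent kernel. They also bounded the lower limit of the value norm for homogeneous networks, and proved convergence for sufficiently well-conditioned kernels.

Other positive results cover reversible chains (Ollivier, 2018), networks that stay near their initialization (Cai et al., 2019; Agazzi and Lu, 2019), and noisy mean-field training (Settai et al., 2026).

Lyle et al. (2021) and Le Lan et al. (2023) studied the representations learned from auxiliary heads. The latter show that a representation can rotate when it is too narrow to represent all targets. Our networks have no such bottleneck.

## 2. Convergence with a Trained Torso

### 2.1 End-to-end dynamics

Let $\sigma(q)\doteq q(1+q)^\ell$, and let $\psi$ be its inverse on $[0,\infty)$. Brackets denote divided differences, so $\psi[u,u']=(\psi(u)-\psi(u'))/(u-u')$ and $\psi[u,u]=\psi'(u)$.

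Define a self-adjoint operator $K(V)$ on $\mathbb R^{d\times H}$ as follows. If $VV^\top\xi=u\xi$ and $V^\top V\xi'=u'\xi'$, then $K(V)$ multiplies $\xi\xi'^\top$ by $1/\psi[u,u']$.

The next lemma rests on the conservation laws of linear networks (Arora et al., 2018; Du et al., 2018).

**Lemma 1.** *From an orthogonal initialization, the mean flow satisfies*

$$
\dot V=K(V)\,G(V),\qquad I\preceq K(V)\preceq(1+2\ell\|V\|^2)I.\tag{4}
$$

Call a compact set $\mathcal K$ a *trap* if the flow (4) maps $\mathcal K$ into its interior at every positive time, and the solution from $V=0$ enters $\mathcal K$. The second lemma transfers results about (4) to the sampled algorithm. It does not require the traces to have finite variance.

**Lemma 2.**

*(a) If $\mathcal K$ is a trap then, for small steps, $V(\theta_t)\in\mathcal K$ for all large $t$.*

*(b) Let $\mathcal L$ be smooth, and let $\mathcal K=\{\mathcal L\le l\}$ be compact for some $l>\mathcal L(0)$. Suppose that on $\mathcal K$, the function $\mathcal L$ lies between two positive multiples of $\|V-V^\star\|_F^2$, and $\dot{\mathcal L}\le-c_0\mathcal L$ along (4) for some $c_0>0$. Then, for small steps, $V(\theta_t)\to V^\star$.*

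*Both parts also hold when some heads use Clip-NETD or no trace, with $G$ the corresponding mean.*

The proofs are in Appendices A and B.

### 2.2 One head

With one head, $V$ is a vector $x$. Put

$$
u=|x|^2,\quad q=\psi(u),\quad k(u)=\psi[0,u]=(1+q)^{-\ell},\quad a=k^{-1/2},\quad z=x/a.
$$

Then $|z|^2=q$, and $x\mapsto z$ is a diffeomorphism. The inverse kernel has eigenvalue $\psi'(u)=k+uk'$ along $x$ and eigenvalue $k$ orthogonally to $x$. Hence

$$
K^{-1}=M_0\doteq kI+k'xx^\top,\qquad dz=aM_0\,dx.
$$

For a target $x^\star$, let $e\doteq x-x^\star$ and define the *energy*

$$
\mathcal E\doteq\frac{(1+|z|^2)^{1+\ell/2}}{\ell+2}-x^\star\!\cdot z.
$$

As a function of $z$, it is strongly convex and has gradient $az-x^\star=e$. Therefore

$$
d\mathcal E=e\cdot dz=a\,e^\top M_0\,dx.\tag{5}
$$

This is the time-warped mirror descent structure that Azulay et al. (2021) identified for gradient flow in two-layer linear networks.

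**Theorem 3.** *Let $H=1$. For every problem, every $n$, every depth and every width $m\ge d$, we have $V(\theta_t)\to V^\star$ for small steps.*

*Proof.* Take $x^\star=V^\star$. Equations (1), (4) and (5) give $\dot{\mathcal E}=-a\,e^\top\mathbf A_1e$, and $a\ge1$. Apply Lemma 2(b) to $\mathcal L=\mathcal E-\min\mathcal E$. ∎

### 2.3 Many heads with long returns

Let $\kappa$ be the ratio of the largest to the smallest singular value among all the $\mathbf A_h$, and put $R\doteq(1+\sqrt\kappa)\|V^\star\|_F$.

**Theorem 4.** *For any number of heads, $V(\theta_t)\to V^\star$ for small steps if $d=1$ or if*

$$
\sqrt{1-\gamma^n}>\frac{\ell R^2}{1+\ell R^2}.\tag{6}
$$

*In particular, $\gamma^n\le1/(1+\ell R^2)$ suffices. On any fixed problem, (6) holds for all large $n$.*

*Proof.* Take polar decompositions $\mathbf A_h=U_h|\mathbf A_h|$. We first bound the eigenvalues of the orthogonal factor, as in Horn and Steinberg (1959). If $U_h\xi=e^{i\vartheta}\xi$, then $\xi^*\mathbf A_h\xi=e^{i\vartheta}\,\xi^*|\mathbf A_h|\xi$. So (2) gives $\cos\vartheta\ge\sqrt{1-\gamma^n}$. Since $U_h$ is normal, its symmetric part is at least $\sqrt{1-\gamma^n}\,I$.

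Define

$$
\mathcal L=\tfrac12\sum_h(V_h-V_h^\star)^\top|\mathbf A_h|(V_h-V_h^\star).
$$

Then $G=-U\nabla\mathcal L$, where $U$ applies $U_h$ to column $h$. On $\{\mathcal L\le\mathcal L(0)\}$ we have $\|V\|\le R$, so Lemma 1 gives $\|K-(1+\ell R^2)I\|\le\ell R^2$. Consequently,

$$
\dot{\mathcal L}=-\langle\nabla\mathcal L,KU\nabla\mathcal L\rangle\le-\Big((1+\ell R^2)\sqrt{1-\gamma^n}-\ell R^2\Big)\|\nabla\mathcal L\|_F^2.
$$

Under (6) the coefficient is positive, and it stays positive on a slightly larger sublevel set. If $d=1$, then $U=I$ and $\dot{\mathcal L}\le-\|\nabla\mathcal L\|_F^2$ everywhere. Lemma 2(b) applies in both cases.

Finally, as $n\to\infty$, each $\mathbf A_h$ tends to $\Phi^\top\mathrm{diag}(d_\mu)\Phi$ and $V^\star$ converges. Thus $R$ stays bounded. ∎

## 3. A Diagnostic Problem for Shared Torsos

**Theorem 5.** *Fix $\ell\ge1$, $d\ge2$, $H\ge2$ and $B\ge1$. There is $\beta\in(0,1)$ such that, for every $n$ and $\gamma$ with $\gamma^n>\beta$, some finite problem has the following properties.*

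1. *The main head is on-policy, $\pi_1=\mu$. The uniform distribution is stationary for every policy.*
2. *All rewards and true values are at most $1/B$ in absolute value, and $v_{\pi_h}=\Phi V_h^\star$ for every head.*
3. *At every width $m\ge d$, for small steps,*
$$
\|\Phi V_1(\theta_t)-v_{\pi_1}\|_{d_\mu}\ge B\quad\text{for all large }t.
$$

*When $d=H=2$, property 3 also holds if the main head is unweighted and the auxiliary head uses NETD, Clip-NETD or no trace.*

By Theorem 3, each head trained alone on this problem learns its true values. The last sentence of Theorem 5 covers the arrangement of Jiang et al. (2021), who emphasize only the auxiliary heads.

### 3.1 The energy gained per revolution

Split $V$ into $x\in\mathbb R^2$, the first two entries of column 1, and $y$, all remaining entries. Set $x^\star=(c,0)$ with $c>0$. Let $y^\star$ have $(\eta,\eta)$ in the first two entries of column 2 and zeros elsewhere. We keep the notation $u,q,k,a,z,e,\mathcal E$ of Sec. 2.2 for this $x$. Let $J$ be the counterclockwise quarter turn.

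Suppose for now that $y$ is held at $y^\star$. The $x$-rows of $K^{-1}\dot V=G$ then read $M\dot x=G_x$, where $M$ is the $xx$-block of $K^{-1}$. We expand $M$ in $\eta$.

The function $\psi$ is analytic near $[0,\infty)$. For a contour around $[0,\|V\|^2]$, Cauchy's formula gives

$$
K^{-1}Z=\frac1{2\pi i}\oint\psi(\zeta)\,(\zeta-VV^\top)^{-1}Z\,(\zeta-V^\top V)^{-1}\,d\zeta.
$$

Only the leading $2\times2$ block of $V$ is nonzero. Put $p=x_1x_2$ and $T=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Inverting the two $2\times2$ matrices gives

$$
M=\frac1{2\pi i}\oint\psi(\zeta)\,\frac{(\zeta-2\eta^2)\big((\zeta-u-\eta^2)I+xx^\top+\eta^2T\big)}{\big((\zeta-u)(\zeta-2\eta^2)-\eta^2u-2\eta^2p\big)^2}\,d\zeta.
$$

In the $\eta^2$ coefficient of the fraction, the terms that involve $T$ or $p$ are

$$
\frac{T}{\zeta(\zeta-u)^2}+\frac{4pI}{\zeta^2(\zeta-u)^2}+\frac{4p\,xx^\top}{\zeta^2(\zeta-u)^3}.
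$$

Their integrals against $\psi$ are divided differences. With $j(u)\doteq\psi[0,0,u]=(k-1)/u$, we obtain, uniformly on bounded sets,

$$
M=M_0+\eta^2(M_1+M_2)+O(\eta^4),\qquad M_1=k'T+4pj'I+2pj''xx^\top.\tag{7}
$$

Here $M_2$ is a combination of $I$ and $xx^\top$ whose coefficients are smooth functions of $u$.

Now consider a purely rotational update, $G_x=Je$. At $\eta=0$ the motion is

$$
\dot z=aJe=aJ\nabla_z\mathcal E.\tag{8}
$$

Its orbits are the level curves of $\mathcal E$. By (5) and (7), the energy gained in one revolution is $\eta^2\mathcal P$ to leading order, where

$$
\mathcal P\doteq-\oint a\,e^\top(M_1+M_2)\,dx.
$$

This gain is positive at every depth and every amplitude.

**Lemma 6.** *Let $\chi(q)\doteq\sum_{i=1}^\ell(1+q)^{-i}$. On every nonconstant orbit of (8),*

$$
\mathcal P=\frac{2c^2}3\oint z_2^4\,\chi''(q)\,a\,d\tau>0.\tag{9}
$$

*Proof.* The reflection $x_2\mapsto-x_2$ preserves the form $a\,e^\top M_2\,dx$ and reverses the orientation of the orbit. So $M_2$ contributes nothing. For $M_1$,

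$$
e^\top M_1\,dx=k'\,d(e_1e_2)+4pj'\,(e\cdot dx)+p\,(e\cdot x)\,dj'.
$$

Along the orbit $e\cdot dz=0$, which means $(e\cdot x)\,da=a\,(e\cdot dx)$. Therefore $d\big(a\,(e\cdot x)\big)=a\,(\tfrac12du+2\,e\cdot dx)$. Integrating the $dj'$ term by parts yields

$$
-\mathcal P=\oint a\Big[k'\,d(e_1e_2)+j'\big(2p\,(e\cdot dx)-(e\cdot x)\,dp-\tfrac12p\,du\big)\Big].
$$

We have $k'=j+uj'$. Substituting $e=(x_1-c,x_2)$ also verifies the polynomial identity

$$
u\,d(e_1e_2)+2p\,(e\cdot dx)-(e\cdot x)\,dp-\tfrac12p\,du=\tfrac12e_1e_2\,du.
$$

These two facts and a second integration by parts give

$$
\mathcal P=-\oint a\big[j\,d(e_1e_2)+\tfrac12e_1e_2\,dj\big]=\oint\frac{e_1e_2}{2a}\,d(a^2j).
$$

Now $a^2j=(k-1)/q=-\chi(q)$ and $e_2=az_2$. The relation $e\cdot dz=0$ also reads $a\,dq=2c\,dz_1$, so

$$
e_1\,dq=2cz_1\,dz_1-c\,dq=-2cz_2\,dz_2.
$$

It follows that

$$
\mathcal P=-\frac12\oint z_2\,\chi'\,e_1\,dq=c\oint\chi'\,z_2^2\,dz_2=-\frac c3\oint z_2^3\,\chi''\,dq.
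$$

Equation (8) gives $\dot q=-2acz_2$, which proves the formula. The sign follows from $\chi''>0$. ∎

### 3.2 A trap far from the solution

An actual TD update has some damping, and it holds $y$ near $y^\star$ only approximately. The gain (9) survives both effects.

**Proposition 7.** *Given $\ell$, $d,H\ge2$ and $c,B>0$, there are $\eta\in(0,c/2]$ and $\delta,\varepsilon>0$ with the following property. If*

$$
G_x=(J-\delta I+\Delta)(x-x^\star),\qquad G_y=-\Lambda(y-y^\star),\tag{10}
$$

*for a matrix $\Delta$ with $\|\Delta\|\le\varepsilon$ and a scalar $\Lambda\ge1/\varepsilon$, then (4) has a trap on which $|x-x^\star|\ge2B$.*

The proof is in Appendix C. It chooses the damping so that the gain dominates up to a prescribed amplitude, while the damping dominates at a larger one.

### 3.3 The ring MDP

*Proof of Theorem 5.* Apply Proposition 7 with $c=1/(5B)$. Choose an integer $N\ge3$ so large that $\omega\doteq2\pi/N\le\varepsilon$, that $\beta\doteq\exp(-\omega\delta)\ge\frac12$, and that

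$$
\Delta\doteq\frac{\exp\big(\omega(J-\delta I)\big)-I}{\omega}-(J-\delta I)
$$

has norm at most $\varepsilon$. Given $\gamma^n>\beta$, define $\nu\in(0,\frac12]$ by $(\gamma(1-\nu))^n=\beta$.

**States and inputs.** A state consists of a position $i\in\mathbb Z_{nN}$ and a vector $b\in\{\pm2^{-1/2}\}^{d-2}$. The vector $b$ is redrawn uniformly at every step. The input is

$$
\phi=\big(\cos(\omega i/n),\ \sin(\omega i/n),\ b\big).
$$

Under the uniform distribution it has mean zero and second moment $I/2$.

**Actions and policies.** The action *step* moves $i$ to $i-1$. Two further actions, *paid jump* and *unpaid jump*, redraw $i$ uniformly.

- The policy $\mu=\pi_1$ takes each jump with probability $\nu/2$ and otherwise steps.
- The policy $\pi_2$ always takes the paid jump.
- Any further target policy always takes the unpaid jump.

The behavior chain is irreducible, and every action preserves the uniform distribution. This proves property 1. With $Q\doteq\exp\big(\frac\omega n(J-\delta I)\big)$, we have

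$$
\gamma P_1\Phi=\Phi\,\mathrm{diag}(Q,0),\qquad P_h\Phi=0\quad(h\ge2).\tag{11}
$$

**Rewards.** The paid jump gives $\eta(\phi_1+\phi_2)$, and the unpaid jump gives zero. A step gives $(\phi_1,\phi_2)\cdot r_0$, where

$$
(1-\nu)r_0+\tfrac\nu2(\eta,\eta)=(I-Q)x^\star.
$$

By (11), the matrix $V^\star=(x^\star,y^\star)$ solves all the Bellman equations. Also $|(\eta,\eta)|\le c$ and $|r_0|\le5c$. This proves property 2.

**Mean updates.** Under $\mu$ the actions are independent and identically distributed. Since each action preserves the uniform distribution, the stationary state is independent of all past actions. The traces depend only on those actions, so $f_h=\bar F_hd_\mu$, where $\bar F_h$ is the stationary mean of the trace.

For NETD, all the $\bar F_h$ equal $1/(1-\gamma^n)$. Equations (1) and (11) then give

$$
G_x=\tfrac12\bar F_1(Q^n-I)(x-x^\star),\qquad G_y=-\tfrac12\bar F_1(y-y^\star).
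$$

After rescaling time by $\omega\bar F_1/2$, this is (10) with $\Lambda=1/\omega$. For the other weightings in the theorem, $d=H=2$ and $\bar F_1=1\le\bar F_2$. They give (10) with $\Lambda=\bar F_2/\omega$.

Proposition 7 and Lemma 2(a) now show that, for small steps, $|x-x^\star|\ge2B$ for all large $t$. The squared value error of the main head is at least $\frac12|x-x^\star|^2$. This proves property 3. ∎

### 3.4 Consequences

**An exact dichotomy.** At every depth, NETD converges to $V^\star$ for small steps on all problems with $d$ inputs and $H$ heads if and only if $\min(d,H)=1$. Table 1 collects the cases.

| Architecture | Condition on $\gamma^n$ | Outcome |
|---|---|---|
| $H=1$ or $d=1$ | none | converges to $V^\star$ |
| $d,H\ge2$ | $\gamma^n\le1/(1+\ell R^2)$ | converges to $V^\star$ |
| $d,H\ge2$ | $\gamma^n>\beta$ | on some problem, values are at most $1/B$ and the error stays at least $B$ |

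*Table 1. NETD with a linear torso of any depth, for small steps.*

**The bootstrap length needed.** With NETD on every head, the ring MDP has a value $R_0$ of $R$ that does not depend on $n$ or $\gamma$. Among problems with $R\le R_0$, failure is therefore possible when $n\log(1/\gamma)<\log(1/\beta)$. It is impossible when $n\log(1/\gamma)\ge\log(1+\ell R_0^2)$. On this class, the bootstrap length needed to make sharing safe has order $1/(1-\gamma)$ as $\gamma\to1$. One head needs only $n=1$.

**An on-policy version.** Take $d=H=2$ with no traces, and let the auxiliary head regress on the signal $\eta(\phi_1+\phi_2)$ along the behavior trajectory. Its mean update is again $-\frac12(y-y^\star)$, so the same proof applies. A supervised auxiliary loss can therefore break an on-policy critic.

## 4. Discussion

Emphasis gives each head an update matrix with positive definite symmetric part. That property suffices for one head with a trained linear torso, but it does not control the interaction between heads. Long returns do control it, which gives $n$-step targets a role in addition to shrinking the emphatic trace.

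On any fixed problem, the flow (4) remains bounded. Indeed, $\|W_{\ell+1}\|_F^2=\mathrm{tr}\,\psi(V^\top V)$ has derivative $2\langle V,G\rangle$, which is negative for large $V$. This is the homogeneity argument of Brandfonbrener and Bruna (2020). The failure in Theorem 5 is thus a permanent form of what van Hasselt et al. (2018) call soft divergence.

The residual parametrization of Brandfonbrener and Bruna offers a repair at every $n$. Add a trained skip connection, so that $V=W_0+W_{1:\ell+1}$. Along the mean flow, for each $i\ge1$,

$$
\frac{d}{d\tau}\Big(\|W_0-V^\star\|_F^2+\|W_i\|_F^2\Big)=2\langle V-V^\star,G\rangle.
$$

The right side is negative definite in $V-V^\star$. Hence the weights stay bounded and the error is square-integrable with bounded derivative. The mean flow therefore has $V\to V^\star$ from any initialization.

Our results concern fixed policies, linear torsos and plain semi-gradient steps. We have not estimated $\beta$, which may be very close to one. Whether the same mechanism matters at practical discounts, with nonlinear torsos and adaptive optimizers, remains open.

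## References

Agazzi, A. and Lu, J. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917, 2019.

Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

Azulay, S., Moroshko, E., Nacson, M. S., Woodworth, B., Srebro, N., Globerson, A., and Soudry, D. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. *ICML*, 2021.

Brandfonbrener, D. and Bruna, J. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

Cai, Q., Yang, Z., Lee, J. D., and Wang, Z. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

Guckenheimer, J. and Holmes, P. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

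Hallak, A., Tamar, A., Munos, R., and Mannor, S. Generalized emphatic temporal difference learning: bias-variance analysis. *AAAI*, 2016.

Horn, A. and Steinberg, R. Eigenvalues of the unitary part of a matrix. *Pacific Journal of Mathematics*, 1959.

Jiang, R., Zahavy, T., Xu, Z., White, A., Hessel, M., Blundell, C., and van Hasselt, H. Emphatic algorithms for deep reinforcement learning. *ICML*, 2021.

Kushner, H. J. and Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

Le Lan, C., Tu, S., Rowland, M., Harutyunyan, A., Agarwal, R., Bellemare, M. G., and Dabney, W. Bootstrapped representations in reinforcement learning. *ICML*, 2023.

Lyle, C., Rowland, M., Ostrovski, G., and Dabney, W. On the effect of auxiliary tasks on representation dynamics. *AISTATS*, 2021.

Ollivier, Y. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

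Settai, H., Kozuno, T., and Ito, S. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.

Sutton, R. S., Mahmood, A. R., and White, M. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

van Hasselt, H., Doron, Y., Strub, F., Hessel, M., Sonnerat, N., and Modayil, J. Deep reinforcement learning and the deadly triad. arXiv:1812.02648, 2018.

Yu, H. On convergence of emphatic temporal-difference learning. *COLT*, 2015.

# Supplementary Material

## A. Derivation of the End-to-end Dynamics

Define $C(\theta)=(C_1,\dots,C_\ell)$ by $C_i\doteq W_i^\top W_i-W_{i+1}W_{i+1}^\top$. For any matrix $G$, the directions $D_i=W_{1:i-1}^\top GW_{i+1:\ell+1}^\top$ satisfy $W_i^\top D_i=D_{i+1}W_{i+1}^\top$. So the mean flow conserves $C$, and a discrete step of size $\alpha$ changes $C_i$ by exactly

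$$
\alpha^2\big(D_i^\top D_i-D_{i+1}D_{i+1}^\top\big).\tag{12}
$$

Let $\mathcal C$ be the compact set of values that $C$ takes at orthogonal initializations. We prove (4) for every $\theta$ with $C(\theta)\in\mathcal C$.

For such a $\theta$, there is an orthogonal projector $\Pi$ of rank $d$ for which the matrices

$$
X_1\doteq W_1^\top W_1-\Pi,\qquad X_i\doteq W_i^\top W_i-I\quad(2\le i\le\ell)
$$

satisfy $X_i=W_{i+1}W_{i+1}^\top-I$ for $i<\ell$, and $X_\ell=W_{\ell+1}W_{\ell+1}^\top$.

The intermediate layers are square, so $X_1,\dots,X_\ell$ have the same spectrum. They are all positive semidefinite, because $X_\ell$ is. In particular $W_1^\top W_1\succeq\Pi$. Since $W_1$ has rank at most $d$, it follows that $W_1\Pi=W_1$ and $\Pi X_1=X_1$.

Set $X_0\doteq W_1W_1^\top-I\succeq0$ and $X_{\ell+1}\doteq W_{\ell+1}^\top W_{\ell+1}$. Then $X_{i-1}W_i=W_iX_i$ for $1\le i\le\ell+1$. Induction gives, for $1\le i\le\ell$,

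$$
W_{1:i}W_{1:i}^\top=(I+X_0)^i,\qquad W_{i+1:\ell+1}^\top W_{i+1:\ell+1}=X_{\ell+1}(I+X_{\ell+1})^{\ell-i}.
$$

Likewise $W_{2:\ell+1}W_{2:\ell+1}^\top=X_1(I+X_1)^{\ell-1}$, so $\Pi W_{2:\ell+1}=W_{2:\ell+1}$. One more step in each induction gives $VV^\top=\sigma(X_0)$ and $V^\top V=\sigma(X_{\ell+1})$. In particular,

$$
\|W_i\|^2\le1+\psi(\|V\|^2)\quad\text{for every }i.\tag{13}
$$

By the product rule,

$$
\dot V=(I+X_0)^\ell G+\sum_{i=1}^\ell(I+X_0)^{i-1}G\,X_{\ell+1}(I+X_{\ell+1})^{\ell-i}.
$$

For eigenvalues $q$ of $X_0$ and $q'$ of $X_{\ell+1}$, this operator on $G$ has eigenvalue

$$
(1+q)^\ell+q'\sum_{i=1}^\ell(1+q)^{i-1}(1+q')^{\ell-i}=\sigma[q,q']=\frac1{\psi[\sigma(q),\sigma(q')]}.
$$

So the operator is $K(V)$. The bounds in (4) follow from $1\le\sigma'(q)\le1+2\ell\sigma(q)$ for $q\ge0$. This proves Lemma 1. ∎

## B. From the Mean Flow to Sampled Updates

We prove Lemma 2 by the pathwise ODE method of Kushner and Clark (1978), combined with (12).

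### B.1 Averages

The direction $\hat G_t$ is affine in $V$. Let $\Xi_t$ collect its coefficients. Then (3) reads $\theta_{t+1}=\theta_t+\alpha_tY(\theta_t)\Xi_t$ for a matrix $Y$ of polynomials. The mean flow is $\dot\theta=Y(\theta)\bar\Xi$, where $\bar\Xi$ is the steady-state mean of $\Xi_t$.

Since $d_\mu>0$, it suffices to prove almost sure statements for the stationary chain, which we extend to negative times. The trace $F_{h,t}$ is the part with $in\le t$ of the stationary series

$$
\sum_{i\ge0}\gamma^{in}\rho_{h,t-1}\cdots\rho_{h,t-in}.
$$

The series has finite mean. The omitted part has mean $O(\gamma^t)$, so it is almost surely summable over $t$. The same holds with clipped ratios.

Thus $\Xi_t$ differs by a summable sequence from a stationary, ergodic and integrable one. Almost surely,

$$
Z_t\doteq\sum_{i<t}(\Xi_i-\bar\Xi)=o(t),\qquad\sum_{i<t}|\Xi_i|=O(t),\qquad\sum_t\frac{|\Xi_t|^2}{(t+1)^2}<\infty.\tag{14}
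$$

The first two statements follow from Birkhoff's theorem. For the third, identically distributed integrable variables $\xi_t\ge0$ satisfy $\xi_t\le t$ eventually, and $\sum_{t\ge1}t^{-2}\,\mathbb E[\xi_t^2\mathbf 1\{\xi_t\le t\}]<\infty$. Fix a sample path on which (14) holds.

### B.2 Tracking

Fix a closed ball $\mathcal B$ and a time $\bar\tau\ge1$. Consider iterations $t_1\le t<t_2$ that lie in $\mathcal B$ and have total step size at most $3\bar\tau$. Then $t_2\le\exp(3\bar\tau)(t_1+t_0)$. By (14), the sum of $\alpha_t|\Xi_t|$ over these iterations is bounded independently of $t_0$ and $t_1$.

We have $\alpha_{t-1}-\alpha_t=\alpha_{t-1}\alpha_t$ and $|Y(\theta_t)-Y(\theta_{t-1})|=O(\alpha_{t-1}|\Xi_{t-1}|)$. Summation by parts therefore gives

$$
\Big|\sum_{t=t_1}^{t_2-1}\alpha_tY(\theta_t)(\Xi_t-\bar\Xi)\Big|=O\Big(\sup_{t\ge t_1}\alpha_t|Z_t|\Big).
$$

Suppose the mean flow from $\theta_{t_1}$ stays in $\mathcal B$ for time $3\bar\tau$. By Grönwall's inequality, the iterates follow it over that time, up to and including any first exit from $\mathcal B$, with error

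$$
O\Big(\alpha_{t_1}+\sup_{t\ge t_1}\alpha_t|Z_t|\Big).\tag{15}
$$

This error tends to zero as $t_0\to\infty$, uniformly in $t_1$. It also tends to zero as $t_1\to\infty$ for fixed $t_0$.

Moreover, (12) shows that while the iterates remain in $\mathcal B$, the total change in $C(\theta_t)$ is $O(\sum_t\alpha_t^2|\Xi_t|^2)$. By (14), this tends to zero as $t_0\to\infty$.

### B.3 Proof of Lemma 2

**Part (a).** Put $\mathcal K_0=\mathcal K\cup\{0\}$. Choose $\bar\tau\ge1$ so that (4) maps $\mathcal K_0$ into the interior of $\mathcal K$ at all times in $[\bar\tau,3\bar\tau]$.

By (13), the set $\Omega=\{\theta:C(\theta)\in\mathcal C,\ V(\theta)\in\mathcal K_0\}$ is compact, and the mean-flow paths of duration $3\bar\tau$ that start in $\Omega$ are uniformly bounded. Choose $\mathcal B$ to contain these paths in its interior. The compact sets

$$
\Omega_\epsilon=\{\theta\in\mathcal B:\ \mathrm{dist}(C(\theta),\mathcal C)\le\epsilon,\ \ \mathrm{dist}(V(\theta),\mathcal K_0)\le\epsilon\}
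$$

decrease to $\Omega$ as $\epsilon\to0$. So for small $\epsilon$, every mean-flow path from $\Omega_\epsilon$ stays in $\mathcal B$ during $[0,3\bar\tau]$ and has $V\in\mathcal K$ during $[\bar\tau,3\bar\tau]$. Both statements hold with a uniform margin.

Let $\mathcal U$ be the interior of $\Omega_{\epsilon/2}$. Take $t_0$ so large that the error (15) is within these margins and the total change in $C$ is at most $\epsilon/2$. Divide the iterations into consecutive blocks with total step size in $[\bar\tau,2\bar\tau]$.

If a block starts in $\Omega_\epsilon$, then the iterates stay in $\mathcal B$ for elapsed time $3\bar\tau$, and $V\in\mathcal K$ at elapsed times in $[\bar\tau,3\bar\tau]$. Hence the next block also starts in $\Omega_\epsilon$. By induction, $V(\theta_t)\in\mathcal K$ at all times after the first block.

**Part (b).** The set $\mathcal K$ is a trap, so part (a) applies. The tangent kernel of the network is continuous in $\theta$ and equals $K(V)$ when $C(\theta)\in\mathcal C$. Also, $\nabla\mathcal L$ and $G$ are both $O(\|V-V^\star\|_F)$ on $\mathcal K$.

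After decreasing $\epsilon$, the mean flow therefore satisfies $\dot{\mathcal L}\le-c_0\mathcal L/2$ whenever $\theta\in\mathcal B$, $V\in\mathcal K$ and $\mathrm{dist}(C(\theta),\mathcal C)\le\epsilon$. Each block after the first then multiplies $\mathcal L$ by at most $\exp(-c_0\bar\tau/2)$, up to an additive error that tends to zero by (15). Within a block, $\mathcal L$ increases by at most such an error. Hence $\mathcal L(V(\theta_t))\to0$. ∎

## C. Construction of the Trap

We prove Proposition 7 by first-order averaging (Guckenheimer and Holmes, 1983, Ch. 4), followed by elimination of the fast variable $y$. We take $\delta=\eta^2\delta_0$ and choose the constants in the order $\delta_0,\eta,\varepsilon$.

### C.1 The planar system

First consider

$$
\dot x=M(x,y^\star)^{-1}(J-\eta^2\delta_0I)\,e.\tag{16}
$$

By (5) and (7), on bounded sets,

$$
\dot{\mathcal E}=\eta^2w(x)+O(\eta^4),\qquad w\doteq-a\,e^\top(M_1+M_2)M_0^{-1}Je-\delta_0\,a|e|^2.
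$$

Let $\bar w(E)$ be the time average of $w$ over the orbit of (8) with energy $E$. By Lemma 6, it has the sign of

$$
\oint\Big(\tfrac23c^2z_2^4\,\chi''(q)-\delta_0|e|^2\Big)a\,d\tau.
$$

Since $x^\star\ne0$, the initial energy $E_0\doteq\mathcal E(0)$ exceeds $\min\mathcal E$. Fix $E_-\in(\min\mathcal E,E_0)$, and make three further choices.

1. Choose $E_1>E_0+1$ so that $\mathcal E\ge E_1-1$ implies $|e|\ge2B$.
2. Choose $\delta_0>0$ so that $\bar w>0$ on $[E_-,E_1+1]$. This is possible by Lemma 6 and compactness.
3. Choose $E_2>E_1+2$ so that $\bar w<0$ on $[E_2-1,E_2+1]$. This is possible because $z_2^4\chi''\le q^2\chi''$ is bounded, while $|e|\to\infty$ as $\mathcal E\to\infty$.

The annulus $\{E_-\le\mathcal E\le E_2+1\}$ is filled by nonconstant periodic orbits of (8). Integrate $w-\bar w(\mathcal E)$ along each orbit, starting from a fixed transversal. This defines a smooth single-valued function $\Theta$ on the annulus, which we extend to a smooth bounded function on the plane.

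Put $\mathcal L\doteq\mathcal E-\eta^2\Theta$. Along (16), on the annulus,

$$
\dot{\mathcal L}=\eta^2\bar w(\mathcal E)+O(\eta^4).
$$

So for every sufficiently small $\eta$,

$$
\dot{\mathcal L}>0\ \text{ on }\{E_-\le\mathcal E\le E_1+1\},\qquad\dot{\mathcal L}<0\ \text{ on }\{|\mathcal E-E_2|\le1\}.\tag{17}
$$

### C.2 The full system

Write $\tilde y=y-y^\star$ and work in the compact region $\mathcal R=\{\mathcal E(x)\le E_2+1,\ |\tilde y|\le1\}$. The constants below are uniform over $\eta\le\frac12$, $\|\Delta\|\le1$ and $\Lambda\ge1$.

The $yy$-block of $K$ is at least $I$. Hence (4) and (10) give, for a constant $c_1$,

$$
\frac d{d\tau}|\tilde y|\le c_1-\Lambda|\tilde y|,\qquad\|\dot V\|_F\le c_1(1+\Lambda|\tilde y|).\tag{18}
$$

Starting from $V=0$, we obtain $|\tilde y(\tau)|\le\sqrt2\,\eta\exp(-\Lambda\tau)+c_1/\Lambda$. By time $\tau_1=\Lambda^{-1}\log\Lambda$, the solution has therefore entered the slab

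$$
\mathcal S\doteq\{V\in\mathcal R:\ |\tilde y|\le(c_1+1)/\Lambda\},
$$

and $x$ has moved by only $O(\eta+\tau_1)$. For small $\eta$ and large $\Lambda$, the solution stays in $\mathcal R$ during this time.

On $\mathcal S$, the speed $\|\dot V\|_F$ is bounded independently of $\Lambda$. Let $M_{xy}$ be the $xy$-block of $K^{-1}$, and define

$$
\tilde x\doteq x+M^{-1}M_{xy}\,\tilde y,
$$

with both blocks evaluated at $V$. Then $\tilde x=x+O(1/\Lambda)$ on $\mathcal S$. The $x$-rows of $K^{-1}\dot V=G$ read $M\dot x+M_{xy}\dot y=G_x$. Therefore, on $\mathcal S$,

$$
\dot{\tilde x}=M^{-1}G_x+O(1/\Lambda)=M(\tilde x,y^\star)^{-1}(J-\delta I)(\tilde x-x^\star)+O(\|\Delta\|+1/\Lambda).
$$

Thus $\tilde x$ follows (16) up to an error $O(\varepsilon)$.

Fix $\eta\le c/2$ small, and then take $\varepsilon$ small. We can do so in such a way that the strict inequalities (17) hold for $\mathcal L(\tilde x)$ along the full flow on $\mathcal S$. We can also make $\mathcal L(\tilde x)$, $\mathcal E(\tilde x)$ and $\mathcal E(x)$ as close to one another as we wish. Define

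$$
\mathcal K\doteq\{V\in\mathcal S:\ E_1\le\mathcal L(\tilde x)\le E_2\}.
$$

This compact set lies in the interior of $\mathcal R$. By (17) and (18), the vector field points strictly inward wherever one of its defining constraints is active. So the flow maps $\mathcal K$ into its interior at every positive time.

At time $\tau_1$, the solution from zero lies in $\mathcal S$ and has $\mathcal L(\tilde x)$ close to $E_0$. By (18) it keeps $|\tilde y|\le(c_1+1)/\Lambda$, and by (17) the value $\mathcal L(\tilde x)$ increases at a rate bounded away from zero until it reaches $E_1$. Hence $\mathcal K$ is a trap.

Finally, $\mathcal E(x)\ge E_1-1$ on $\mathcal K$, so $|x-x^\star|\ge2B$ there. ∎
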